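# A Short Proof of the Butnariu–Mehrez Convergence Criteria for Generalized Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butnariu and Mehrez proved that their generalized gradient method solves a finite system of locally Lipschitz inequalities, provided that the solution set has nonempty interior, the maximum of the functionals is convex and globally Lipschitz, and the active functionals are regular at the iterates. We give a short, self-contained proof of this theorem, for the whole range of relaxation parameters. One inequality, the subgradient inequality tested on a ball of solutions, shows both that the iterates converge and that their limit is a solution. No subsequences and no calculus of generalized gradients are needed. The proof also bounds the length of the trajectory, and it yields the second theorem of Butnariu and Mehrez, on projection methods, as a special case.

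**Keywords:** Locally Lipschitz feasibility problem, generalized gradient, regularity, subgradient method, projection method.

## 1. Introduction

Let $f_i$, $(i\in I)$, be finitely many locally Lipschitz functionals on $\mathbb R^n$. The associated *feasibility problem* asks for a point $x$ such that

$$f_i(x)\le 0,\qquad (i\in I). \tag{1}$$

Its solution set is $C=\{x \mid f(x)\le 0\}$, where $f:=\max_{i\in I}f_i$ is the *envelope* of the family. Starting from any $x^0$, the *generalized gradient method* computes

$$x^{k+1}=x^k-\lambda_k\nu^k,\qquad \nu^k=\sum_{i\in I}w_k(i)\,\xi_i^k,\qquad \xi_i^k\in\partial f_i(x^k). \tag{2}$$

Here $\partial$ denotes Clarke's generalized gradient, $\lambda_k\ge0$ is a relaxation parameter, and the weights $w_k(i)\ge0$ have sum $1$.

The main result of Butnariu and Mehrez [6, Theorem 1] is a convergence criterion for (2) when $f$ is convex with Lipschitz constant $M$ and $C$ has nonempty interior. Its delicate point is that the value $\lambda_kM^2=2f(x^k)$ is allowed. The usual estimate for subgradient steps (cf. Polyak [9]) says that the squared distance to a solution drops by at least $\lambda_k(2f(x^k)-\lambda_kM^2)$, and at that value this quantity is zero. A point with $f(z)<0$ would restore a positive drop, as in the perceptron argument (see [3]), but such a point need not exist.

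In [6] this obstacle is overcome by compactness. One extracts a subsequence along which all the data in (2) converge, and shows that an infeasible cluster point would force $C$ into a hyperplane. The only later proof known to us, given by Butnariu, Censor, Gurfil and Hadar [5, Theorem 4.1] for a local version with convex $f_i$, follows the same plan. In this note the compactness argument is replaced by a telescoping sum. Theorem 1 below contains the criterion of [6] in full, and Theorem 2, which has a separate proof in [6], becomes an instance of it.

The tools we use are old. The role of an interior point in relaxation methods goes back to Motzkin and Schoenberg [8]. Raik [11] showed that a sequence whose distance to each point of a ball is nonincreasing converges and has finite length (see [2, Proposition 5.10] and [4, Fact 1]). Our telescoping sum is the one behind his result. The quantity $f(x)+r\|\nu\|$ in our key inequality (8) occurs in Polyak's step rule [10], and the inequality itself appears, in the language of cutters, in Bauschke, Wang, Wang and Xu [4, Lemma 1(i)]. Proving convergence first and identifying the limit afterwards is also familiar from projection algorithms [1]. Our contribution is to observe that, under the hypotheses of [6], inequality (8) follows directly from the definitions and settles both halves of the theorem. None of these earlier results is invoked in the proof.

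## 2. Statement of results

We recall two definitions from [7]. For a locally Lipschitz functional $g$, put

$$g^\circ(x;h)=\limsup_{y\to x,\ t\searrow0}\frac{g(y+th)-g(y)}{t}.$$

The *generalized gradient* $\partial g(x)$ is the set of vectors $\xi$ with $\langle\xi,h\rangle\le g^\circ(x;h)$ for all $h$. The functional $g$ is *regular at $x$* if, for every $h$, its one-sided derivative at $x$ in the direction $h$ exists and equals $g^\circ(x;h)$.

Write $f^+=\max(0,f)$, and let $I(x)=\{i\in I\mid f_i(x)=f(x)\}$ be the set of indices *active* at $x$. As in [6], a sequence (2) is called *properly generated* if $w_k(i)=0$ whenever $i\notin I(x^k)$.

**THEOREM 1.** *Assume that $f$ is convex and has Lipschitz constant $M$ on $\mathbb R^n$, and that $C$ contains a closed ball with center $z$ and radius $r>0$. Let $\{x^k\}$ be properly generated, with $f_i$ regular at $x^k$ for all $k$ and all $i\in I(x^k)$. If there is an $\varepsilon>0$ such that*

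$$\varepsilon f^+(x^k)\le\lambda_kM^2\le2f^+(x^k),\qquad(k\in\mathbb N), \tag{3}$$

*then $\{x^k\}$ converges to a point of $C$, and*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le\frac{\|x^0-z\|^2}{2r}. \tag{4}$$

Theorem 1 of [6] is the convergence assertion for $\varepsilon=1$. As there, the individual functionals $f_i$ need not be convex or globally Lipschitz.

Allowing any $\varepsilon>0$ costs nothing in the proof, and it brings projection methods within the scope of the theorem. For a nonempty closed convex set $Q_i$, let $d_i$ be the distance to $Q_i$ and $P_i$ the projection onto it. Since $\nabla d_i^2(x)=2(x-P_ix)$ (see [2, Chapter 12]), the method (2) applied to the system $d_i^2(x)\le0$, $(i\in I)$, with parameters $\mu_k$ reads

$$x^{k+1}=x^k-2\mu_k\sum_{i\in I}w_k(i)\,(x^k-P_ix^k). \tag{5}$$

**THEOREM 2** ([6, Theorem 2]). *Let $Q_i$, $(i\in I)$, be finitely many closed convex subsets of $\mathbb R^n$ whose intersection $Q$ has nonempty interior, and let $0<\alpha\le1$. Suppose that, for every $k$, we have $\mu_k\in[\alpha,1]$ and $w_k(i)=0$ whenever $d_i(x^k)<\max_j d_j(x^k)$. Then, for any $x^0$, the sequence (5) converges to a point of $Q$.*

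## 3. Proof of Theorem 1

Let $h\in\mathbb R^n$ and $i\in I(x^k)$. We use in turn the regularity of $f_i$ at $x^k$, the fact that $f_i\le f$ with equality at $x^k$, and the convexity of $f$:

$$\langle\xi_i^k,h\rangle\le\lim_{t\searrow0}\frac{f_i(x^k+th)-f_i(x^k)}{t}\le\sup_{0<t\le1}\frac{f(x^k+th)-f(x^k)}{t}\le f(x^k+h)-f(x^k).$$

Averaging with the weights $w_k(i)$ gives

$$\langle\nu^k,h\rangle\le f(x^k+h)-f(x^k),\qquad(h\in\mathbb R^n). \tag{6}$$

The choice $h=\nu^k$ shows that $\|\nu^k\|\le M$. Hence, by (3),

$$\lambda_k\|\nu^k\|^2\le2f^+(x^k). \tag{7}$$

In particular, if some iterate lies in $C$, then the sequence stays at that point.

Next, write $\nu^k=\|\nu^k\|u$ with $\|u\|=1$, and choose $h=z+ru-x^k$ in (6). Since $f(z+ru)\le0$, we obtain the key inequality

$$f(x^k)+r\|\nu^k\|\le\langle\nu^k,x^k-z\rangle. \tag{8}$$

*The sequence converges.* If $f(x^k)>0$, then (8) and (7) give

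$$
\begin{aligned}
\|x^k-z\|^2-\|x^{k+1}-z\|^2&=\lambda_k\left[2\langle\nu^k,x^k-z\rangle-\lambda_k\|\nu^k\|^2\right]\\
&\ge2r\lambda_k\|\nu^k\|=2r\|x^{k+1}-x^k\|.
\end{aligned}\tag{9}
$$

If $f(x^k)\le0$, both sides vanish. Summing over $k$ proves (4), so $\{x^k\}$ converges to some point $x^*$.

*The limit is a solution.* We may assume that no iterate lies in $C$. Then (3) and (8) give

$$\varepsilon f(x^k)^2\le M^2\lambda_kf(x^k)\le M^2\langle x^k-x^{k+1},\,x^k-z\rangle\longrightarrow0. \tag{10}$$

By continuity, $f(x^*)=0$. $\square$

## 4. Proof of Theorem 2

We apply Theorem 1 to the unsquared distances $f_i=d_i$. They are convex and $1$-Lipschitz, and a convex Lipschitz functional is regular everywhere [7, Proposition 2.3.6(b)]. Their envelope $f$ is also convex and $1$-Lipschitz, and $C=Q$.

If $d_i(x^k)>0$, let $\xi_i^k=(x^k-P_ix^k)/d_i(x^k)$, which is the gradient of $d_i$ at $x^k$. Otherwise $x^k$ minimizes $d_i$, and we let $\xi_i^k=0$. In both cases $\xi_i^k\in\partial d_i(x^k)$ and $x^k-P_ix^k=d_i(x^k)\,\xi_i^k$.

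Since $d_i(x^k)=f(x^k)$ whenever $w_k(i)>0$, the sequence (5) is a properly generated sequence (2) with $\lambda_k=2\mu_kf(x^k)$. Condition (3) holds with $M=1$ and $\varepsilon=2\alpha$. $\square$

## 5. Comments and examples

The proofs above do not depend on this section.

### 5.1. Comparison with earlier proofs

The proof of Theorem 1 in [6] is organized in three lemmas, and that of its local version in [5] in four. Both rely on the following steps.

(a) Clarke's formula for the generalized gradient of a maximum [7, Proposition 2.3.12] is used to obtain $\nu^k\in\partial f(x^k)$.

(b) The distance from $x^k$ to solutions is shown to be nonincreasing.

(c) A subsequence is extracted along which the iterates, parameters, weights, individual gradients and directions all converge. A lemma on limits of weights and the closedness of $\partial f$ are applied to the limits.

(d) A case analysis on the limiting parameter and direction, including the hyperplane argument, shows that the cluster point is feasible.

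(e) Convergence is transferred from the subsequence to the whole sequence.

In Section 3, step (a) is reduced to its elementary half, proved in the line before (6). The computation (9) is the same expansion of a square as in (b), except that it retains the term $r\|\nu^k\|$. That term gives convergence at once, so steps (c), (d) and (e) are replaced by the single line (10).

One could also assemble a proof from (a), (b), Raik's theorem and an argument identifying the limit. This is the closest alternative to ours, although we have not seen it written out for this theorem. With Raik's theorem proved rather than quoted, it expands squared distances twice: once to get monotonicity at every point of the ball, and once more to recover a bound on the step. Testing (6) on the ball makes one expansion, at the center, sufficient.

### 5.2. The space and the Lipschitz condition

(a) Section 3 uses only the inner product and completeness. Thus Theorem 1 holds in any real Hilbert space, with convergence in norm and with the same proof.

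(b) It is enough that the convex functional $f$ be $M$-Lipschitz on an open set containing the ball $D=\{x\mid\|x-z\|\le\|x^0-z\|\}$. Indeed, if $x^k\in D$, then (6) with $h=t\nu^k$ and small $t>0$ gives $\|\nu^k\|\le M$, and (9) then gives $x^{k+1}\in D$. By induction, (7) and (9) hold for all $k$.

This covers [5, Theorem 4.1(i)], where $f$ is $M$-Lipschitz on a ball $B(x^0,\rho)$ and $B(x^0,\rho/2)$ meets the interior of $C$. One takes an interior point $z$ of $C$ with $\|z-x^0\|<\rho/2$. We do not treat part (ii) of that theorem, in which strict convexity replaces the interior point.

### 5.3. The number of iterates with a large violation

Under the hypotheses of Theorem 1, let $0<\delta\le rM$ and suppose that $f(x^k)\ge\delta$. Put $\theta=\|\nu^k\|/M\in[0,1]$. By (3) we have $\lambda_k\|\nu^k\|^2\le2\theta^2f(x^k)$. Hence, by (8), the bracket in (9) is at least

$$2\left[(1-\theta^2)f(x^k)+\theta rM\right]\ge2\delta.$$

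Since $\lambda_k\ge\varepsilon\delta/M^2$, this step reduces $\|x^k-z\|^2$ by at least $2\varepsilon\delta^2/M^2$. No step increases it, so at most

$$\frac{M^2\|x^0-z\|^2}{2\varepsilon\delta^2}$$

iterates satisfy $f(x^k)\ge\delta$. For estimates of this kind for other subgradient projection algorithms, see Zaslavski [12].

### 5.4. Three examples

In each example $n=1$ and $M=1$.

(a) *The bound (4) is attained.* Take the single functional $f(x)=|x|-r$, with $z=0$, $\lambda_k=2f^+(x^k)$ and $x^0=2Nr$ for a positive integer $N$. Then $x^k=(-1)^k\,2(N-k)r$ for $k\le N$, and $x^k=0$ afterwards. The total length is $2rN^2=|x^0|^2/(2r)$.

(b) *The interior point cannot be omitted.* For $f(x)=|x|$, $\lambda_k=2|x^k|$ and $x^0\neq0$, we get $x^{k+1}=-x^k$ for all $k$.

(c) *Regularity cannot be omitted.* Let $f_1(x)=x$ and $f_2(x)=x-2|x-1|$, so that $f(x)=x$. Both functionals are active at $1$, and $0\in\partial f_2(1)=[-1,3]$. With $x^0=1$, $w_k(2)=1$, $\xi_2^k=0$ and $\lambda_k=1$, the sequence remains at the infeasible point $1$.

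## References

Statement numbers in [4] and [5] refer to the arXiv versions.

[1] H.H. Bauschke and J.M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Review*, vol. 38, pp. 367–426, 1996.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer: New York, 2011.

[3] H.H. Bauschke and T.T. Tung, "Finite convergence of a generalized perceptron algorithm," arXiv:2604.22265, 2026.

[4] H.H. Bauschke, C. Wang, X. Wang, and J. Xu, "On the finite convergence of a projected cutter method," *J. Optim. Theory Appl.*, vol. 165, pp. 901–916, 2015. arXiv:1405.2877.

[5] D. Butnariu, Y. Censor, P. Gurfil, and E. Hadar, "On the behavior of subgradient projections methods for convex feasibility problems in Euclidean spaces," *SIAM J. Optim.*, vol. 19, pp. 786–807, 2008. arXiv:0804.3647.

[6] D. Butnariu and A. Mehrez, "Convergence criteria for generalized gradient methods of solving locally Lipschitz feasibility problems," *Comput. Optim. Appl.*, vol. 1, pp. 307–326, 1992.

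[7] F.H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley: New York, 1983.

[8] T.S. Motzkin and I.J. Schoenberg, "The relaxation method for linear inequalities," *Can. J. Math.*, vol. 6, pp. 393–404, 1954.

[9] B.T. Polyak, "Minimization of unsmooth functionals," *USSR Comput. Math. and Math. Physics*, vol. 9, pp. 14–29, 1969.

[10] B.T. Polyak, "Random algorithms for solving convex inequalities," in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, D. Butnariu, Y. Censor, and S. Reich, eds., Elsevier: Amsterdam, pp. 409–422, 2001.

[11] E. Raik, "A class of iterative methods with Fejér-monotone sequences," *Eesti NSV Teaduste Akadeemia Toimetised. Füüsika-Matemaatika*, vol. 18, pp. 22–26, 1969.

[12] A.J. Zaslavski, "Subgradient projection algorithms and approximate solutions of convex feasibility problems," *J. Optim. Theory Appl.*, vol. 157, pp. 803–819, 2013.
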